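# A Short Proof That Conditional Joint Action Learners Reach Pareto Optimality in Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two conditional joint action learners (CJAL) who play a repeated Prisoner's Dilemma, first at random and then greedily. Banerjee and Sen showed that such agents settle on mutual cooperation when $R+S>2P$, assuming that the random phase produces the four joint actions equally often. We prove their theorem with a single inequality that bounds the number of defections. A second short argument removes the assumption of equal counts. It gives an exact criterion for cooperation and shows that, under truly random exploration, the probability of failure is positive but exponentially small.

**Keywords:** Multiagent Learning, Greedy Play, Prisoner's Dilemma.

## 1. Introduction

Whether self-interested learners can escape mutual defection is an old question in multiagent learning. The joint action learners of Claus and Boutilier (1998) respond to the overall frequencies of the opponent's actions, and against any such frequencies defection is best. Banerjee and Sen (2005) introduced CJAL, which conditions these frequencies on the learner's own action. Their main result, their Theorem 2, says that random exploration followed by greedy play leads two CJAL agents to cooperate if $R+S>2P$. Their proof assumes a perfectly balanced exploration phase. It computes the utilities during a period of defection as functions of an exploration rate $\epsilon$, and lets $\epsilon\to0$ to find where they cross. It then computes them again during a period of cooperation to show that they do not cross back. All our comparisons are with that paper; we have not consulted its journal version (Banerjee & Sen 2007).

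A CJAL utility is just the average payoff that an action has earned, so work on payoff averaging is also relevant. Sarin and Vahid (1999) and Sarin (1999) studied greedy players of this kind. The idea that an action is abandoned once its assessment falls below the maxmin payoff comes from that work. Hansen, Misra, and Pai (2021) traced collusion between bandit algorithms to synchronized play. The closest recent work is that of Douglas, Provost, and Sundararajan (2026). They show that identical deterministic bandits with equivalent histories act alike forever (their Lemma 4). Combining this with other lemmas, they prove that symmetric deterministic bandits come to prefer cooperation (their Proposition 6). This does not cover independent random exploration, which usually leaves the agents with different histories.

Our proof starts from the same symmetry, which is also implicit in Banerjee and Sen's calculation. The simplification is to measure payoffs from $P$ and then count. On that scale the *total* earned by defection never changes after exploration, so defection can be chosen only a bounded number of times. We need no limit, no division into phases, and no separate argument that cooperation persists. We then treat unbalanced histories, where the agents need not act alike. We know of no earlier proof for that case.

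Section 2 fixes the game and the learning rule. Section 3 states and proves the results, Section 4 works through examples, and Section 5 concludes.

## 2. The Learning Mechanism

### Prisoner's Dilemma

In every round, agents 1 and 2 each cooperate ($C$) or defect ($D$). The payoffs are

| | $C$ | $D$ |
|---|---|---|
| $C$ | $R,R$ | $S,T$ |
| $D$ | $T,S$ | $P,P$ |

with $T>R>P>S$. The customary condition $2R>T+S$ will not be needed. Throughout, $j$ denotes the opponent of agent $i$.

### CJAL Learning

Let $M_i(x,y)$ be the payoff to agent $i$ when it plays $x$ and its opponent plays $y$. Let $n^i(x,y)$ count the past rounds in which this happened, and put $n^i(x)=\sum_y n^i(x,y)$.

**Definition 1:** *The CJAL utility of action $x$ for agent $i$ is*

$$E^i(x)=\sum_y M_i(x,y)\,\frac{n^i(x,y)}{n^i(x)}.$$

*The agent's greedy action is the one with the larger utility.*

In self-play the agents run the same rule, so both resolve a tie in favor of the same fixed action. Section 4 shows that the theorem can fail without this convention. An untried action may be given any fixed utility.

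Greedy choices are unaffected if we subtract $P$ from every payoff and divide by $P-S$. In the proofs we therefore replace $(T,R,P,S)$ by $(\tau,r,0,-1)$, where

$$\tau=\frac{T-P}{P-S}\;>\;r=\frac{R-P}{P-S}\;>\;0 .$$

The condition $R+S>2P$ becomes $r>1$. Let $a$ count the past $CC$ rounds, $d$ the past $DD$ rounds, and $b_i$ the past rounds in which agent $i$ cooperated alone. Definition 1 then reads

$$E^i(C)=\frac{ar-b_i}{a+b_i},\qquad E^i(D)=\frac{\tau b_j}{d+b_j}. \tag{1}$$

## 3. Dynamics of Self-Play

### Exploration Techniques

For the first $N$ rounds the agents choose their actions independently and uniformly. In each later round, each agent independently plays its greedy action with probability $1-\epsilon$ and the other action with probability $\epsilon$. The counts are updated after every round.

**Definition 2:** *The exploration is balanced if $a=b_1=b_2=d=N/4\geq1$ after round $N$. Play converges to a joint action if that action occurs in all but finitely many rounds.*

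### Analysis of the Learning Dynamics

The intuition is that defection gains only against a cooperator. Once the agents act alike, its past gains are spread over more and more rounds, while the record of cooperation can only improve.

Theorem 1 is the main theorem of Banerjee and Sen, with the assumption made in their proof stated explicitly and a bound added. Theorems 2 and 3 remove that assumption. Theorem 4 is their companion result on persistent exploration (their Theorem 1), with its threshold $\epsilon_0$ lowered to zero. In this form it is due to Douglas, Provost, and Sundararajan (2026, Proposition 2), and we include a proof based on their idea for completeness.

**Theorem 1:** *If $\epsilon=0$, the exploration is balanced, and $R+S>2P$, then play converges to $CC$. Over the whole play, the number of defections by each agent is at most*

$$1+\frac{N(T-P)}{2(R+S-2P)}.$$

**Theorem 2:** *Let $\epsilon=0$, and let the first $N$ rounds be any history with $b_1,b_2\geq1$. If*

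$$a(R-P)>\max(b_1,b_2)\,(P-S) \tag{2}$$

*after round $N$, then play converges to $CC$. Otherwise it converges to $DD$.*

**Theorem 3:** *If $\epsilon=0$ and $R+S>2P$, then after $N$ rounds of random exploration play converges to $CC$ with probability at least*

$$1-2\left(\frac34\right)^N-2\exp\left(-\frac{N(R+S-2P)^2}{8(R-S)^2}\right).$$

**Theorem 4:** *If $0<\epsilon\leq1/2$, then almost surely there is no round from which $C$ remains the greedy action of both agents.*

**Proof of Theorem 1:** When $b_1=b_2$, the agents have the same utilities by (1) and choose the same action. Hence $b_1=b_2=N/4\leq a$ at all times after exploration. An agent that has defected $n$ times can therefore defect again only if

$$\frac{\tau N}{4n}=E^i(D)\;\geq\;E^i(C)\;\geq\;\frac{r-1}{2}.$$

Since $r>1$, this requires $n\leq \tau N/(2(r-1))$. So each agent defects at most $1+\tau N/(2(r-1))$ times, which is the stated bound. ∎

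This completes the proof of the main theorem. For unbalanced histories there is one new danger: an agent may cooperate alone so often that it gives up on $C$. The next proof shows that its opponent joins it in time.

**Proof of Theorem 2:** We consider only rounds after round $N$. Put $X_i=ar-b_i$, so that (2) says that $X_1$ and $X_2$ start positive. Since $b_j\geq1$, we always have $E^i(D)>0$, so agent $i$ cooperates only when $X_i>0$. Cooperating alone lowers $X_i$ by one, and defecting leaves it unchanged. Consequently,

$$\text{if } CC \text{ never occurs, then play converges to } DD. \tag{3}$$

If (2) fails, some agent starts with $X_i\leq0$ and defects forever, so (3) gives convergence to $DD$.

Now assume (2). A $CC$ round strictly raises both utilities $E^i(C)$ and leaves both $E^i(D)$ unchanged, so it is repeated forever. Suppose that no such round occurs. By (3), $E^i(D)\to0$ while $E^i(C)$ is eventually constant. Since the agents go on defecting, both $X_i$ must end up nonpositive.

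Take the first round that makes one of them, say $X_i$, nonpositive. In this round agent $i$ cooperates alone, and just before it we have $0<X_i\leq1\leq b_j$ and $X_j>0$. At that moment the integer

$$k=b_i-b_j=X_j-X_i$$

exceeds $-1$. It is nonzero because the agents choose different actions. Thus $k\geq1$, and (1) gives

$$\frac{E^j(C)}{E^i(C)}\;>\;\frac{X_j}{X_i}\;=\;1+\frac{k}{X_i}\;\geq\;1+\frac{k}{b_j}\;=\;\frac{b_i}{b_j}\;>\;\frac{E^j(D)}{E^i(D)}.$$

All four utilities are positive and $E^i(C)\geq E^i(D)$, so $E^j(C)>E^j(D)$. Then agent $j$ also cooperates in this round, a contradiction. ∎

**Proof of Theorem 3:** Each $b_i$ is zero after round $N$ with probability $(3/4)^N$. The quantity $a(R-P)-b_i(P-S)$ is a sum of $N$ independent terms. Each term equals $R-P$, $S-P$ or $0$, with probabilities $1/4$, $1/4$ and $1/2$.

We use the inequality of Hoeffding (1963): if $N$ independent variables have mean $\mu>0$ and lie in an interval of length $L$, then their sum is nonpositive with probability at most $\exp(-2N\mu^2/L^2)$. Here $\mu=(R+S-2P)/4$ and $L=R-S$. Add the two failure probabilities for each of $i=1,2$ and apply Theorem 2. ∎

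**Proof of Theorem 4:** Toss in advance the coins that tell each agent when to depart from its greedy action. Consider the reference sequence in which each agent plays $C$ except when its coin calls for a departure. By the strong law of large numbers, its frequencies of $CC,CD,DC,DD$ almost surely tend to $(1-\epsilon)^2$, $\epsilon(1-\epsilon)$, $\epsilon(1-\epsilon)$, $\epsilon^2$.

Fix such an outcome, and suppose that both greedy actions are eventually always $C$. The actual play then differs from the reference sequence in only finitely many rounds, so

$$E^i(C)\to(1-\epsilon)r-\epsilon,\qquad E^i(D)\to(1-\epsilon)\tau .$$

The second limit is larger, so the greedy action is eventually $D$, a contradiction. ∎

## 4. Numerical Examples

The following are exact calculations. We use the payoffs $(T,R,P,S)=(5,3,1,0)$ from Banerjee and Sen's first experiment, for which $\tau=4$ and $r=2$.

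First take $N=400$. After balanced exploration, $E^i(C)=1/2$ and $E^i(D)=400/n$, where the number of defections $n$ starts at 200. The utilities meet at $n=800$, that is, after round 1000. This agrees with the switch near iteration 1000 in their simulation. Without assuming balance, Theorem 3 gives convergence to $CC$ with probability greater than $0.99$.

Banerjee and Sen's statement says that the agents *always* converge. This holds under their balance assumption, but not for every outcome of the exploration. For any $N\geq2$, there is a positive probability that $CD$ and $DC$ both occur during exploration while $CC$ does not. Then (2) fails and play converges to $DD$. The probability in Theorem 3 therefore cannot be raised to one.

Finally, the common rule for ties matters even with balanced exploration. Take $N=4$, so that the utilities tie at $d=7$. If agent 1 resolved the tie toward $C$ and agent 2 toward $D$, we would get $a=1$, $b_1=2$ and $X_1=0$. Agent 1 would never cooperate again.

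## 5. Conclusion and Future Work

After balanced exploration, CJAL agents cooperate because a fixed total gain from defection can support only finitely many further defections. For any history in which each agent has cooperated alone at least once, the outcome is still decided when exploration ends. The agents reach mutual cooperation exactly when each has averaged more than $P$ from cooperating. Our arguments use the fact that the two agents have the same payoffs, and it would be interesting to find the corresponding criterion for unequal payoffs or for more than two players.
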